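\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Monotone Edge Walks without Repeated Directions:\\
Superpolynomial, but Subexponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchy of diameters of Borgwardt, De Loera and Finhold contains edge
walks that may use each direction only once. We ask what this restriction costs
the Simplex method, whose walks must also improve an objective function at every
step. We construct polytopes with at most $m$ facets and a starting vertex from
which a monotone edge walk reaches the optimum within $m$ steps, while every
monotone edge walk without a repeated direction needs
$m^{\Omega(\sqrt{\log m/\log\log m})}$ steps. On the other hand, in any
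$d$-dimensional polyhedron with $m$ facets, a unique optimum can be reached from
every vertex by a monotone walk along $e^{O(\sqrt{m-d})}$ pairwise non-parallel
edges. In particular, the non-repetitive edge diameter is subexponential.
\end{abstract}

\section{Introduction}

The Simplex method maximizes a linear function $H$ over a polyhedron by moving
along edges. We call an edge walk \emph{monotone} if $H$ strictly increases in
each step. Kalai and Kleitman \cite{kk} proved a quasi-polynomial bound on the
graph diameter, and such a bound also holds for shortest monotone walks to an
optimum \cite{kalai}. No polynomial bound is known for either problem. For
circuit walks, which may pass through the interior, one was recently found by
Natura \cite{natura}.

Borgwardt, De Loera and Finhold \cite{bdf} placed the graph distance
$\CD_{efm}$ in a hierarchy of distances, some of which restrict the directions
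of a walk. The \emph{direction} of a step is its displacement up to a positive
factor. A walk is
\begin{enumerate}
\item[\textbf{(r)}] \emph{non-repetitive} if its steps have distinct directions,
\item[\textbf{(b)}] \emph{non-backwards} if no two steps have opposite directions.
\end{enumerate}
The corresponding edge distances are $\CD_{efmr}$ and $\CD_{efmb}$, and
$\CD_{efmbr}$ imposes both conditions. Monotone walks are non-backwards, so
$\CD_{efmb}$ is quasi-polynomially bounded. Condition \textbf{(r)} is less well
understood. A three-dimensional example in \cite{bdf} shows that it can cost an
extra step. The Kalai--Kleitman argument does not respect it, since that argument
joins walks whose directions are unrelated.

Non-repetition is also a standard way of bounding the number of steps of an
algorithm. A \emph{shadow path} \cite{gs} follows the maximizers of
$(1-t)H_0+tH$, where $H_0$ is a generic linear function maximized at the starting
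vertex. It is monotone and non-repetitive, so its length is at most the number of
edge directions (see \cite{grs,bdl}). Steepest-descent circuit augmentation is
analyzed by the same principle \cite{dhl}. Shadow paths give the best general
bound on $\CD_{efmr}$ that we know of, and this bound is exponential. Indeed,
Black \cite{black} constructed $d$-polytopes with $3d$ facets on which all shadow
paths from a certain vertex to the optimum are exponentially long. Black and Xue
\cite{bx} obtained a bound exponential in $d$, with $O(d^2)$ facets, even for
paths that start at the minimum.

These results concern only a small part of the non-repetitive walks. This leads
to our question:
\begin{quote}
\emph{If the Simplex method may choose its pivots in the best possible way, but
may never repeat a direction, how many steps does it need?}
\end{quote}

\subsection*{Our Contributions}

In the worst case, the answer lies strictly between polynomial and exponential
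in the number of facets. The main theorem is the lower bound.

\begin{theorem}\label{thm:lower}
There is a constant $C$ with the following property. For every integer $k\ge2$
and $m=k^{Ck^2}$, there are a rational polytope of dimension at most $k^{Ck}$
with at most $m$ facets, a linear function with a unique maximizer $v$ on it, and
a vertex $u$ such that
\begin{enumerate}
\item[(i)] some monotone edge walk from $u$ to $v$ has at most $m$ steps;
\item[(ii)] every monotone edge walk from $u$ to $v$ that uses no direction more
than $k^k$ times has at least $k^{k^3}$ steps.
\end{enumerate}
In particular, every non-repetitive monotone edge walk from $u$ to $v$ has
$m^{\Omega(\sqrt{\log m/\log\log m})}$ steps.
\end{theorem}

Thus the monotone polynomial Hirsch conjecture becomes false under condition
\textbf{(r)}. No pivot rule that uses each direction a bounded number of times
has a step count polynomial in the number of facets, however much computation it
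spends on a pivot. Our bound is smaller than those for shadow paths. Some loss is
unavoidable, as the second theorem shows.

\begin{theorem}\label{thm:upper}
Let $P$ be a pointed $d$-dimensional polyhedron with $m$ facets, let $h=m-d$, and
let $H$ be a linear function with a unique maximizer $v$ on $P$. From every
vertex there is a monotone edge walk to $v$ whose edges are pairwise non-parallel
and whose length is at most $\sqrt h\,e^{\pi\sqrt{2h}}$. In particular, all pairs
of vertices satisfy
\[
\CD_{efmr}\le\CD_{efmbr}\le\sqrt h\,e^{\pi\sqrt{2h}}.
\]
\end{theorem}

The proof of Theorem \ref{thm:lower} uses monotonicity throughout, and we leave
open whether $\CD_{efmr}$ itself can be superpolynomial. We also make no claim
about the encoding length of our polytopes.

Section \ref{sec:lower} proves Theorem \ref{thm:lower}. It contains a counter
in the tradition of Klee--Minty cubes and deformed products \cite{km,az}, whose
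two-variable recursion resembles that of \cite{abgj}. Joining flattened copies
of a polyhedron at an additive cost in facets is also a tool of \cite{bx}.
Section \ref{sec:upper} proves Theorem \ref{thm:upper} by taking shortcuts
through faces, an idea familiar from \cite{larman,kk}. Both sections are
self-contained.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We begin with an outline. Suppose that some polyhedron forces $L$ steps. We use
about $\log_2L$ copies of it, called \emph{boxes}, to obstruct all shortcuts in a
binary counter. We then put $B$ counters in series and let them share the
inequalities of their boxes. Sharing creates new shortcuts, but reaching them
in fewer than $BL$ steps requires one of a few directions, called \emph{fences}.
Finally, we repeat the whole arrangement until the fences are used up. This
multiplies $L$ by $B$, while the old inequalities are copied far fewer than $B$
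times.

All walks are edge walks, and we allow the last step to follow an unbounded edge.
A walk is \emph{rising} if $H$ never decreases, and \emph{$K$-bounded} if it uses
no direction more than $K$ times. We write $\Delta f$ for the change of a function
$f$ along a direction. A direction \emph{relaxes} an inequality if it strictly
increases its slack. For $\xi\in\R^n$ let
\[
\omega(\xi)=\max\{\xi_1,\dots,\xi_n,-\xi_1-\dots-\xi_n\}.
\]
This is positive for $\xi\neq0$, and an upper bound on $\omega(\xi)$ is a group of
$n+1$ linear inequalities. All parameters below can be chosen rational.

\subsection*{Polyhedra in series}

A \emph{course} is a pointed polyhedron $Q$ with linear functions $F,H$ and a set
$V$ of vertices, containing a \emph{start} $u$ and a \emph{terminal} $v\ne u$,
such that
\begin{enumerate}
\item[(C1)] $u$ is the unique minimizer of $F-\lambda H$ on $Q$ for some
$\lambda>0$;
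\item[(C2)] $H(u)\le H(y)<H(v)$ for all $y\in V\setminus\{v\}$.
\end{enumerate}
Hence $F(y)>F(u)$ for $y\in V\setminus\{u\}$, and every nonzero feasible direction
at $u$ with $\Delta H\ge0$ has $\Delta F>0$. Walks on a course start at $u$. A walk
\emph{finishes} with its first step that reaches $v$ or does not end in $V$.

A course is \emph{normal over} a polyhedron $S\subseteq\R^n$ if, in coordinates
$(F,H,x)\in\R^{2+n}$, it is given by $x\in S$ and by inequalities
\[
F\ge\lambda_iH+f_i(x),\qquad \lambda_i>0,\quad f_i\text{ affine},
\]
and if $x(u),x(v)$ lie in the interior of $S$. We call the displayed inequalities
\emph{private}. The first two lemmas produce normal courses.

\begin{lemma}\label{lem:normal}
Let $Q\subseteq\R^d$ be a course with a recession direction $e$ such that
$H(e)>0$. Designate some inequalities that are constant along $e$ and slack at $u$
and $v$, and let them define $S\subseteq\R^d/\R e$. Then $Q$ is a face of a normal
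course over $S$ in $\R^{d+1}$ that has one more inequality and the same $u,v,V$.
Every edge leaving this face decreases $H$.
\end{lemma}

\begin{proof}
Introduce a variable $\tau\ge0$ and add it to the slack of every inequality that
is not designated. Extend $F,H$ as $F-\tau$ and $H-C\tau$. For large $C$, each of
the finitely many edges leaving the face $\tau=0$ has $\Delta H<0$ and
$\Delta F-\lambda\Delta H>0$. So (C1) persists.

By (C1), $F(e)>0$, and we may assume $CF(e)>H(e)$. The vectors $(Ce,H(e))$ and
$(e,F(e))$ then change $(F,H)$ by positive multiples of $(1,0)$ and $(0,-1)$,
respectively. Both relax $\tau\ge0$ and all other inequalities that are not
designated. These inequalities therefore have the private form when $x$ is the
projection to $\R^d/\R e$.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $P\subseteq\R^d$ be a pointed polyhedron that satisfies (C1) and on which $H$
has a unique maximizer $v\ne u$. Then $P$ is a face of a normal course over $\R^d$
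with two more inequalities, where $x$ restricts to the identity on $P$ and $V$
consists of the vertices of $P$ with $H\ge H(u)$. Every rising walk on this course
follows bounded edges of $P$ until it reaches $v$.
\end{lemma}

\begin{proof}
Consider $\{(y,z):z\ge0,\ y-v\in(1+z)(P-v)\}$ with the functions $F+Cz$ and
$H+\gamma z$. At a vertex $(y,0)$, the only edge outside $P$ has direction
$(y-v,1)$. For small $\gamma>0$ it decreases $H$ unless $y=v$, and for large $C$
property (C1) persists. The unbounded edges of $P$ decrease $H$, since the
maximizer is unique. Now apply Lemma \ref{lem:normal} with $e=(0,1)$ and no
designated inequalities.
\end{proof}

Normal courses can be joined without duplicating the inequalities of $S$.

\begin{lemma}\label{lem:series}
Let $Q_1,\dots,Q_M$ be normal courses over $S\subseteq\R^n$, with data
$u_i,v_i,V_i$. There are maps $\varphi_i$, each a positive scaling of $F$ followed
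by a translation of $(F,H)$, and $(M-1)(n+1)$ further inequalities that turn
$\bigcap_i\varphi_i(Q_i)$ into a normal course $Q$ over $S$, with start
$\varphi_1(u_1)$, terminal $\varphi_M(v_M)$ and $V=\bigcup_i\varphi_i(V_i)$.
Moreover:
\begin{enumerate}
\item[(a)] At $\varphi_i(y)$ with $y\in V_i\setminus\{v_i\}$, the polyhedra $Q$ and
$\varphi_i(Q_i)$ have the same edge directions with $\Delta H\ge0$.
\item[(b)] For $i<M$, the only edge at $\varphi_i(v_i)$ with $\Delta H\ge0$ leads to
$\varphi_{i+1}(u_{i+1})$, and it has $\Delta H>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction we may take $M=2$. Translate so that $v_1=(0,0,x_1)$ and
$u_2=(0,0,x_2)$. Let $\varphi_1$ be the identity, put
$\varphi_2(F,H,x)=(R'F+R\eta,H+\eta,x)$, and add
\begin{equation}\label{eq:link}
F\ge R\Bigl(H+\eps\,\omega\bigl(x-x_1-\tfrac H\eta(x_2-x_1)\bigr)\Bigr).
\end{equation}
The only one-dimensional face of \eqref{eq:link} is the line through $v_1$ and
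$u'=\varphi_2(u_2)$. We choose the four positive parameters in turn.

First take $\eta$ so large that $(0,H(y)-\eta,x(y))$ strictly satisfies the private
inequalities of $Q_2$ for all $y\in V_1$. Next take $\eps$ so small that the right
side of \eqref{eq:link} is negative on $V_1\setminus\{v_1\}$, and $H$ has a positive
coefficient in each of its linear pieces.

As $R\to\infty$, the recession directions of \eqref{eq:link} with $\Delta H\ge0$
converge uniformly to the direction $(1,0,0)$. Take $R$ so large that they all
relax the private inequalities of $Q_1$, and that \eqref{eq:link} is slack on
$V_1\setminus\{v_1\}$. In particular, the private inequalities of $Q_1$ are slack
at $u'$.

Finally let $R'\to\infty$. By the choice of $\eta$, the private inequalities of
$\varphi_2(Q_2)$ become slack on $V_1$. On $\varphi_2(V_2\setminus\{u_2\})$ we have
$F\to\infty$, so \eqref{eq:link} and the private inequalities of $Q_1$ become slack
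there. By (C1), the feasible directions of $\varphi_2(Q_2)$ at $u'$ with
$\Delta H\ge0$ converge uniformly to $(1,0,0)$, so they eventually relax
\eqref{eq:link}.

Thus all points of $V$ are vertices of $Q$, and (a) holds. An edge at $v_1$ with
$\Delta H\ge0$ can keep only inequalities of \eqref{eq:link} tight, so it runs along
the line to $u'$. This is (b). Properties (C1) and (C2) are inherited.
\end{proof}

A rising walk on $Q$ therefore copies a rising walk on $Q_1$ until the latter
finishes. If that happens at $v_1$, it passes on to $Q_2$, and so forth. The maps
$\varphi_i$ leave every direction with $\Delta F=0$ unchanged. This is how we will
force repetitions.

A \emph{$(K,L)$-trap} is a normal course over a whole space $\R^n$, $n\geq1$, on
which every rising $K$-bounded walk needs at least $L$ steps to finish. Applying
Lemma \ref{lem:cone} to a segment gives a $(K,1)$-trap in $\R^3$ with four
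inequalities, for every $K$.

\subsection*{Boxes and a counter}

A trap is an obstacle in one direction. The counter needs one that works in both
directions, and for a range of objective functions.

\begin{lemma}\label{lem:box}
Given a $(K,L)$-trap in $\R^d$ with $m$ inequalities, there are $\rho\in(0,1)$ and a
polyhedron $T\subseteq\R^2\times\R^{d-2}$, defined by
\begin{equation}\label{eq:prisms}
\rho a+b\ge\omega(\xi),\qquad a+\rho b\ge\omega(\xi)
\end{equation}
and $2m$ \emph{special} inequalities, with the following properties.
\begin{enumerate}
\item[(a)] The special inequalities define a pointed polyhedron. They are relaxed by
$e^-=(1,-\rho,0)$ and by $e^+=(-\rho,1,0)$.
\item[(b)] The lines $\R e^\pm$ meet $T$ in unbounded edges, with vertices $t^\pm$.
On every other unbounded edge, $\Delta a>0$ and $\Delta b>0$.
\item[(c)] A $K$-bounded walk from $t^-$ to $t^+$ has at least $L$ steps if each step
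satisfies $p\Delta a+q\Delta b\le0$ for some $p,q$ with $0<q<\rho p$, which may
depend on the step. The same holds from $t^+$ to $t^-$ with $0<p<\rho q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the trap $P$ in the coordinates $\alpha=\Lambda+H(u)-H$,
$\beta=\gamma(F-F(u))$ and $\xi=x-x(u)$. For small $\gamma>0$, each of its
inequalities reads $p(\alpha-\Lambda)+q\beta\ge f(\xi)$ with $0<p<q$. Let $P'$ and
$u'$ be the images of $P$ and $u$ under the exchange of $\alpha$ and $\beta$. For
large $\Lambda$, the set $V$ lies in the interior of $P'$ and has $\alpha>0$. The
inequalities of $P$ and $P'$ are the special ones. Let $T$ be the part of $P\cap P'$
where
\[
\sigma\alpha+\beta\ge\sigma(\Lambda+\omega(\xi)),\qquad
\alpha+\sigma\beta\ge\sigma(\Lambda+\omega(\xi)).
\]
The first group is tight at $u=(\Lambda,0,0)$. By (C1) and (C2), we can take
$\sigma\in(0,1)$ so small that:
\begin{itemize}
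\item the first group is slack on $V\setminus\{u\}$, and the second on $V$;
\item the nonzero feasible directions of $P$ at $u$ with $\Delta\alpha\le0$ relax the
first group;
\item $(1,-\sigma,0)$ and $(-\sigma,1,0)$ relax all special inequalities;
\item each edge direction of $P$ with $\Delta\alpha>0$ has
$\Delta\alpha+s\Delta\beta>0$ for all $s\in[0,\sigma]$.
\end{itemize}

Consider an edge of $T$ at $y\in V$ with $\Delta\alpha+s\Delta\beta\le0$ for some
$s\in[0,\sigma]$. It has the direction of an edge of $P$ at $y$ with $\Delta H\ge0$.
For $y\ne u$ this follows from the first and last items. For $y=u$, the inequality
$\Delta\beta\ge-\sigma\Delta\alpha$ gives $\Delta\alpha\le0$, and the second item
applies. Since $u'\notin V$, a walk from $u$ to $u'$ consisting of such steps begins
with a copy of a rising walk on $P$ that finishes. If it is $K$-bounded, it has at
least $L$ steps.

Every unbounded edge has $\sigma\Delta\alpha+\Delta\beta\ge0$. Equality forces the
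direction $(1,-\sigma,0)$, which relaxes everything except the first group. So the
only unbounded edge with equality is the ray from $u$ in this direction. The
symmetric statement holds for $u'$. Hence, for $\sigma'\in(0,\sigma)$ close to
$\sigma$, both $a=\alpha+\sigma'\beta$ and $b=\beta+\sigma'\alpha$ increase on all
other unbounded edges.

Put $\rho=(\sigma-\sigma')/(1-\sigma\sigma')$. Then $a+\rho b$ is a positive multiple
of $\alpha+\sigma\beta$. After translating $(a,b)$ and scaling $\xi$, the two groups
become \eqref{eq:prisms}, with $t^-=u$ and $t^+=u'$. If $0<q<\rho p$, then
$p\Delta a+q\Delta b$ is a positive multiple of $\Delta\alpha+s\Delta\beta$ with
$s\in(\sigma',\sigma)$. This gives (c), the second half by symmetry.
\end{proof}

From now on fix positive integers $K,L,B$ and $r\ge2$ with $2^r>L$. Let $T$ come
from a $((4r^2+1)K,L)$-trap in $\R^d$ with $m$ inequalities. Choose $c>0$ so large
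that $a+b-\omega(\xi)>-c$ at all vertices of $T$, and that the special inequalities
are slack at the two points $ce^\pm/(1-\rho)$. Put
\[
\eps_0=\tfrac12,\qquad \eps_j=\rho\,\eps_{j-1}^2 .
\]

We build polyhedra $X_j\subseteq\R^{jd}$ for $j=0,\dots,r$. Each has a set of
vertices called \emph{states}, which includes vertices $u_j$ and $v_j$. The
polyhedron $X_0$ is the single state $u_0=v_0$, and $a_0=b_0=0$. We obtain $X_j$ from
$X_{j-1}$ by adding \emph{gate $j$}, with variables $(a_j,b_j,\xi_j)\in\R^d$.
Abbreviate $a=a_{j-1}$, $b=b_{j-1}$, $\eps=\eps_{j-1}$, and define three shifted
pairs
\begin{gather*}
s^0=(a_j,b_j)-\frac{a+\eps b}{1+\rho}\,(1,1),\\
s^-=(a_j,b_j)-(a/\rho,\ \eps b),\qquad
s^+=(a_j,b_j)-(\eps b,\ a/\rho).
\end{gather*}
They satisfy
\begin{equation}\label{eq:match}
(\rho,1)\cdot s^-=(\rho,1)\cdot s^0,\qquad (1,\rho)\cdot s^+=(1,\rho)\cdot s^0 .
\end{equation}
Let $w$ be an affine function of $x\in X_{j-1}$ that is $0$ at the vertex $v_{j-1}$
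and at least $1$ at all other states. The gate consists of a \emph{box}, a
\emph{door} and two \emph{tails}:
\begin{gather*}
(s^0,\xi_j)\in\delta T,\qquad\qquad
(1,1)\cdot s^0\ge\omega(\xi_j)+\delta c\,(1-2w(x)),\\
(\eps_j,1)\cdot s^-\ge\omega(\xi_j)-(\rho-\eps_j)\Lambda,\qquad
(0,1)\cdot s^-\ge\omega(\xi_j)-\rho\Lambda-\eps_j,\\
(1,\eps_j)\cdot s^+\ge\omega(\xi_j)-(\rho-\eps_j)\Lambda,\qquad
(1,0)\cdot s^+\ge\omega(\xi_j)-\rho\Lambda-\eps_j .
\end{gather*}
Here $\delta=\delta_j>0$ is small, as specified after Lemma \ref{lem:ends}, and
$\Lambda=\Lambda_j$ is then taken large.

A state of $X_j$ is a state $x$ of $X_{j-1}$ together with a \emph{position} of gate
$j$. The following positions have $\xi_j=0$.
\[
\begin{array}{c|l|l|l}
 &\text{coordinates}&\text{available for}&\text{normals of the tight groups}\\ \hline
O^-&s^-=(\Lambda+1,-\rho\Lambda-\eps_j)&\text{all }x&(0,1),\ (\eps_j,1)\\
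I^-&s^-=(\Lambda,-\rho\Lambda)&\text{all }x&(\eps_j,1),\ (\rho,1)\\
D^-&s^0=\delta c\,(1,-\rho)/(1-\rho)&x=v_{j-1}&(\rho,1),\ (1,1)\\
D^+&s^0=\delta c\,(-\rho,1)/(1-\rho)&x=v_{j-1}&(1,1),\ (1,\rho)\\
I^+&s^+=(-\rho\Lambda,\Lambda)&\text{all }x&(1,\rho),\ (1,\eps_j)\\
O^+&s^+=(-\rho\Lambda-\eps_j,\Lambda+1)&\text{all }x&(1,\eps_j),\ (1,0)
\end{array}
\]
For $x\ne v_{j-1}$, the gate may also be \emph{in its box}, which means that
$(s^0,\xi_j)$ is any vertex of $\delta T$. We put $u_j=(u_{j-1},O^-)$ and
$v_j=(u_{j-1},O^+)$.

At the six listed positions, all other inequalities of the gate are slack. Indeed,
at $I^\pm$ and $O^\pm$ the variables of the gate equal $\Lambda e^\pm+O(1)$, so this
follows for large $\Lambda$ from \eqref{eq:match}, $\eps_j<\rho$ and
Lemma \ref{lem:box}(a). At $D^\pm$ and in the box, the tails are slack for large
$\Lambda$. The choice of $c$ makes the special inequalities slack at $D^\pm$, and
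the door slack in the box.

At each state, the tight inequalities of gate $j$ involve only one shifted copy of
its variables. By \eqref{eq:match}, this copy is $(s^\pm,\xi_j)$ at $I^\pm,O^\pm$. It
is $(s^0,\xi_j)$ in the box, and $(s^0,\xi_j)+2\delta cw(x)e^\pm/(1-\rho)$ at
$D^\pm$. The cone of feasible directions is therefore a direct product of pointed
cones. So states are vertices, and their edges are of two kinds. An \emph{own edge}
of gate $j$ keeps $x$ fixed. A \emph{lift} follows an edge of $X_{j-1}$ and keeps the
shifted variables fixed.

The own edges include the following \emph{passage}. Its labels give
$(\Delta a_j,\Delta b_j)$ up to positive factors:
\[
O^-\xrightarrow{(-1,\eps_j)}I^-\xrightarrow{(-1,\rho)}D^-\xrightarrow{(-1,1)}
D^+\xrightarrow{(-\rho,1)}I^+\xrightarrow{(-\eps_j,1)}O^+ .
\]
For $x\ne v_{j-1}$, the positions $D^\pm$ are replaced by $\delta t^\pm$, and the
middle edge by the bounded edges of $\delta T$. Every other own edge is
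\emph{outward}, meaning that $(\Delta a_j,\Delta b_j)$ is nonnegative and nonzero. In
the box this is Lemma \ref{lem:box}(b). At $D^+,I^+,O^+$, each feasible direction is
the sum of the feasible direction $(\omega(\Delta\xi_j),0,\Delta\xi_j)$ and a
feasible direction with $\Delta\xi_j=0$. The first is outward or zero. The edges with
$\Delta\xi_j=0$ belong to the passage, except for the direction $(0,1)$ at $O^+$. The
other three positions are symmetric.

On the \emph{counter} $X=X_r$ we use the functions
\[
F=\tfrac{\eps_r}2a_r+b_r,\qquad
H=-a_r-\tfrac{\eps_r}2b_r-\sum_{i=1}^{r-1}\nu_ia_i ,
\]
with small $\nu_i>0$. Fix positions of the gates above $j$, none of them $D^\pm$. A
displacement in $X_j$, lifted through these gates, changes $-H$ by the change in
\begin{equation}\label{eq:cost}
pa_j+qb_j+\sum_{i=1}^{j-1}\nu_ia_i
\end{equation}
for some $p,q>0$. We call $(p,q)$ the \emph{price} of gate $j$. Its \emph{type} is
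\emph{forward} if $q<\eps_jp$ and \emph{backward} if $p<\eps_jq$. Gate $r$ has the
forward price $(1,\eps_r/2)$. If gate $j\geq2$ has price $(p,q)$, then with
$\eps=\eps_{j-1}$ and $\nu=\nu_{j-1}$ we obtain:
\[
\begin{array}{l|l|l}
\text{gate }j&\text{price of gate }j-1&\text{its type}\\ \hline
\text{at }I^-,O^-&(p/\rho+\nu,\ \eps q)&\text{same as gate }j\\[2pt]
\text{in its box}&\frac{p+q}{1+\rho}(1,\eps)+(\nu,0)&\text{forward}\\[2pt]
\text{at }I^+,O^+&(q/\rho+\nu,\ \eps p)&\text{opposite to gate }j
\end{array}
\]
The types in the first and last rows are correct for $\nu=0$, because
$\eps_j=\rho\eps^2$. Each gate has finitely many prices. So we can choose
$\nu_{r-1},\dots,\nu_1$ successively such that all three rows are correct. These
choices do not depend on the $\delta_j$ and $\Lambda_j$.

\begin{lemma}\label{lem:ends}
\begin{enumerate}
\item[(a)] The unique minimizer of \eqref{eq:cost} on $X_j$ is $v_j$ for a forward
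price and $u_j$ for a backward price. The unique minimizer of $F$ on $X$ is $u_r$.
\item[(b)] At most $j$ states of $X_j$ are adjacent to $v_j$. The edges to them
satisfy $\Delta a_j+\eps_j\Delta b_j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the price be forward. The own edges at $v_j$ are outward or have
$(\Delta a_j,\Delta b_j)=(\eps_j,-1)$, so they strictly increase \eqref{eq:cost}. The
lifts do so by induction, since gate $j-1$ has a backward price and $x=u_{j-1}$. The
argument for $u_j$ is the same. It uses only the first row of the price table, and
so it also applies to $F$, with all $\nu_i=0$.

(b) We prove this together with the symmetric statement for $u_j$, whose equation is
$\eps_j\Delta a_j+\Delta b_j=0$. An own edge at $v_j$ keeps an inequality of the
$s^+$-tail tight. If it leads to a state, it therefore leads to $I^+$, and the
equation holds. A lift that leads to a state comes from one of at most $j-1$ edges
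at $u_{j-1}$. It satisfies
\[
\Delta a_j+\eps_j\Delta b_j=\eps\Delta b+\rho\eps^2\Delta a/\rho
=\eps(\eps\Delta a+\Delta b)=0 .
\]
The computation at $u_j$ is the same with $a_j$ and $b_j$ exchanged.
\end{proof}

We can now fix $\delta_j$. At $D^\pm$, the change of \eqref{eq:cost} along a lift
differs by $O(\delta_j)$ from the value given by the middle row of the price table.
That value is positive by Lemma \ref{lem:ends}(a) for $X_{j-1}$, since $x=v_{j-1}$.
We take $\delta_j$ so small that \emph{all lifts at $D^\pm$ strictly increase
\eqref{eq:cost}}, for every price of gate $j$.

A \emph{fence} is a direction $(v_j-x,0,\dots,0)$, where $1\le j<r$ and $x$ is a state
of $X_j$ adjacent to $v_j$. There are at most $\binom r2$ fences, and all have
$\Delta F=0$.

\begin{lemma}\label{lem:moves}
Consider an edge at a state of $X$ that has $\Delta H\ge0$ and whose direction is not
a fence. Then it leads to a state, and it moves exactly one gate $j$, along its
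passage or inside its box. No higher gate is at $D^\pm$, and
$p\Delta a_j+q\Delta b_j\le0$ for the price of gate $j$.
\end{lemma}

\begin{proof}
The edge is an own edge of some gate $j$, lifted through the higher gates. If one of
these were at $D^\pm$, the choice of $\delta$ for the highest such gate would give
$\Delta H<0$. So gate $j$ has a price, and $p\Delta a_j+q\Delta b_j=-\Delta H\le0$.
The own edge is thus not outward, and it joins two states of $X_j$.

Now lift it one gate at a time. The position of gate $i>j$ is available at both ends,
unless gate $i$ is in its box and the edge in $X_{i-1}$ ends at $v_{i-1}$. In that
case $a_{i-1}+\eps_{i-1}b_{i-1}$ is constant on the edge, by
Lemma \ref{lem:ends}(b). Then the variables of gates $i,\dots,r$ do not change, and
the direction is a fence.
\end{proof}

An \emph{event} is a step in which a gate enters or exits its box. The next lemma
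says that both reaching $v_r$ and causing many events are expensive.

\begin{lemma}\label{lem:events}
Consider a rising, $K$-bounded, fence-free walk on $X$ that starts at $u_r$.
\begin{enumerate}
\item[(a)] If it reaches $v_r$, it has at least $L$ steps.
\item[(b)] If it has fewer than $BL$ steps, it has fewer than $4rB$ events.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:moves}, the walk visits only states. A gate with a forward price
can enter its box only at $\delta t^-$ and exit only at $\delta t^+$. For a backward
price the roles are reversed. A \emph{stay} of a gate lasts from an entry to the
following exit. Call it \emph{disturbed} if the type of the gate changes during it,
\emph{crowded} if it contains more than $4r^2$ events of higher gates, and
\emph{regular} if it is neither.

During a stay of gate $j$, no higher gate is at $D^\pm$, because no $v_i$ has a gate
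in its box. So the price of gate $j$, and the linear map that lifts its own edges to
$X$, change only at events of higher gates. In a regular stay, the gate therefore
crosses its box and uses no direction of $T$ more than $(4r^2+1)K$ times. As
$\eps_j<\rho$, Lemma \ref{lem:box}(c) shows that this gate makes at least $L$ steps
during the stay.

(a) If some gate enters its box, then the highest such gate has a regular stay.
Otherwise gate $r$ must use its door. The lower gates then go from $u_{r-1}$ to
$v_{r-1}$ and back, again without boxes. The same holds for travel from $v_r$ to
$u_r$, so induction gives at least $2^r-1\ge L$ steps.

(b) An entry changes no type, since the gate directly below is forward before and
after it. So a stay can be disturbed only by the exit of a higher gate. Among the
lower gates that are in their boxes, an exit affects the type of only the highest,
by the middle row of the price table. Assign to each disturbed stay the stay whose
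exit first disturbs it. This map is injective and increases the index of the gate.
Hence the stays form chains of length at most $r$, each ending in an undisturbed
stay.

Let $N$ be the number of events and $A\le B-1$ the number of regular stays. Each
event lies in at most $r$ stays, so at most $N/(4r)$ stays are crowded. At most $r$
entries have no exit. Thus
\[
N\le2r\Bigl(A+\frac N{4r}\Bigr)+r,
\]
which gives $N\le4rA+2r<4rB$.
\end{proof}

\subsection*{Sharing the boxes}

Let $S\subseteq\R^{rd}$ be defined by the $2rm$ special inequalities of all boxes. In
the coordinates $(s^0,\xi_j)$ of the gates it is a product of pointed polyhedra, so
it has a vertex. The states with no gate in its box lie in the interior of $S$. We
call the remaining $7r(d-1)$ inequalities of $X$ \emph{ordinary}. By bending only
these, we turn $X$ into a course.

\begin{lemma}\label{lem:lane}
There is a normal course over $S$ with $O(r^3dB)$ private inequalities that contains
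$X$ as a face and has the following property. If a rising, $K$-bounded, fence-free
walk finishes in fewer than $BL$ steps, then it finishes at the terminal and has at
least $L$ steps.
\end{lemma}

\begin{proof}
Write $X=\{x:g(x)\ge0\}$, where $g$ is the vector of slacks. For $1\le i\le r$, let
\emph{test $i$} be the vector that agrees with the slacks of $v_i$ on the ordinary
inequalities of gates $1,\dots,i$ and is zero elsewhere. Put $Z=4r^2B+1$. Let
$\theta_1,\dots,\theta_{Z-1}$ consist of $4rB$ \emph{rounds}, each running through
the tests $1,\dots,r$. Let $\theta_Z$ be the indicator vector of the ordinary
inequalities. For small $\kappa>0$ consider
\[
Q=\Bigl\{(x,z):z\ge0,\quad
g(x)+\sum_{l=1}^Z\kappa^l\min\{z,l\}\,\theta_l\ge0\Bigr\}
\]
with the functions $F+z$ and $H+\kappa^{Z+1}z$. Since $\theta_l\ge0$, each ordinary
inequality becomes $Z+1$ linear ones. The special inequalities are unchanged.

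\emph{Vertices and edges.} The slices of $Q$ at fixed $z$ grow with $z$. Their
right-hand sides differ from those of $X$ by $O(\kappa)$. So every vertex of a slice
is close to a unique vertex of $X$, its \emph{parent}, at which its tight
inequalities are also tight. Call an edge of $Q$ \emph{horizontal} if $z$ is constant
on it. A horizontal edge between vertices with different parents has the direction
of an edge of $X$ between those parents. Likewise, an unbounded horizontal edge gives
an unbounded edge of $X$ in the same direction. Every point of a non-horizontal edge
is a vertex of its slice, so the parent is constant along such an edge.

Each $\theta_l$ is constant on each group of inequalities defined by $\omega$,
because all $\xi$-variables vanish at $v_i$. Exactly two groups per gate are tight at
$v_r$. They are therefore simultaneously tight at a point $v(z)$ of each slice. This
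is the only vertex of the slice with parent $v_r$. It has the same feasible
directions as $v_r$, so it is the unique maximizer of $H$ on the slice.

Put $u=(u_r,0)$ and $v=(v(Z),Z)$. The point $v$ is a vertex, since all ordinary
inequalities bend at $z=Z$. No vertex has $z>Z$. So (C2) holds for the set $V$ of all
vertices with $H\ge H(u)$. Every edge at $u$ increases $F$: the horizontal ones by
Lemma \ref{lem:ends}(a), and the others because their directions are
$(O(\kappa),1)$. This gives (C1) for small $\lambda$.

\emph{The tests.} Let $x\ne v_r$ be a state. Let $i$ be maximal such that none of the
gates $1,\dots,i$ is in its box. Then $i\ge1$, gate $i$ has a forward price, and the
projection $x'$ of $x$ to $X_i$ differs from $v_i$. Let $y$ be the displacement
$x'-v_i$, lifted through the higher gates. By Lemma \ref{lem:ends}(a), $H(y)<0$. On
every inequality that is tight at $x$, the change of $g$ along $y$ is minus the entry
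of test $i$. Here we use that the tight inequalities of gates $1,\dots,i$ are
ordinary.

Suppose that $\theta_l$ is test $i$, and consider a non-horizontal edge with parent
$x$ that meets $l-1<z<l$. In this range the perturbation has derivative
$\kappa^l\theta_l+O(\kappa^{l+1})$. The inequalities that are tight on the edge have
full rank in $x$. So the direction of the edge with $\Delta z=1$ is
$(\kappa^ly+O(\kappa^{l+1}),1)$, and it has $\Delta H<0$ for small $\kappa$. A rising
walk with parent $x$ thus cannot increase $z$ within this range.

\emph{Walks.} Take a walk as in the statement. Its parents form a rising,
$K$-bounded, fence-free walk on $X$ with fewer than $BL$ steps. By
Lemma \ref{lem:moves}, all parents are states and no unbounded horizontal edge is
used. To finish, the walk must reach $v$ or take an unbounded non-horizontal edge. In
either case it attains $z=Z$.

Cut the walk at the first times it attains $z=r,2r,\dots,Z-1$. By
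Lemma \ref{lem:events}(b), one of the first $4rB$ pieces contains no event. In this
piece the index $i$ is constant, and $z$ increases through the range of every test.
So the parent equals $v_r$ at some time in the piece. It then remains $v_r$, the
unique maximizer of $H$ on $X$. Hence the first point of the walk with $z=Z$ is $v$.
By Lemma \ref{lem:events}(a), the walk has at least $L$ steps.

Finally, apply Lemma \ref{lem:normal} with $e=(0,1)$, designating the special
inequalities.
\end{proof}

We now have all parts of the inductive step.

\begin{lemma}\label{lem:step}
Let $r\ge2$ and $2^r>L$. If there is a $((4r^2+1)K,L)$-trap in $\R^d$ with $m$
inequalities, then there is a $(K,BL)$-trap in $\R^{rd+4}$ with
\[
m'=O\bigl(Kr^3(m+r^2dB^2)\bigr)
\]
inequalities, where the implied constant is absolute. It has a monotone walk within
$V$ from start to terminal with at most $m'$ steps.
\end{lemma}

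\begin{proof}
We first build a course $Q_0$ over $S$ that will provide the short walk. Let $G$ be
the quadrilateral in the $(F,H)$-plane with vertices $(0,0),(2,1),(2,2),(1,3)$.
Lemma \ref{lem:cone} turns it into a normal course over $\R^2$, with coordinates
$(F,H,y)$. Fix a vertex $x_0$ of $S$. Choose affine coordinates $x=(y,\zeta)$ on
$\R^{rd}$ such that $x_0=((2,2),0)$ and the rest of $G\times\{0\}$ lies in the
interior of $S$. In the inequalities of the course, replace $H$ by $H+\omega(\zeta)$.
The new edges decrease $H$. Adding $x\in S$ gives $Q_0$, where $V$ consists of the
four vertices of $G$. We declare the direction from $(2,1)$ to $(2,2)$ to be one more
fence. A rising fence-free walk on $Q_0$ can then finish only at the terminal. There
are now at most $r^2$ fences, all with $\Delta F=0$.

Use Lemma \ref{lem:series} to join $Q_0$ and $B$ copies of the course from
Lemma \ref{lem:lane}. The result $Q^*$ has $m^*=O(r^3dB^2)$ private inequalities
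$F\ge\lambda_iH+f_i(x)$, besides the $2rm$ inequalities of $S$. By
Lemma \ref{lem:lane}, a rising, $K$-bounded, fence-free walk on $Q^*$ needs at least
$BL$ steps to finish.

Let $f$ be affine with $f(x_0)=0$ and $f(x)\ge\|x-x_0\|$ on $S$. Obtain $P^*$ from
$Q^*$ by adding $F\le C_1-C_2f(x)$, where $C_2$ exceeds the Lipschitz constants of all
$f_i$. Take $C_1$ so large that this inequality is slack on $V$. On $P^*$ we have
\[
H\le\min_i\frac{C_1-C_2f(x)-f_i(x)}{\lambda_i}.
\]
So $H$ has a unique maximizer $v^*$, with $x=x_0$ and $F=C_1$. As $v^*\notin V$, every
rising, $K$-bounded, fence-free walk from the start to $v^*$ has at least $BL$ steps.
On the other hand, two monotone steps in $G$ lead to the polygonal face $x=x_0$. Its
boundary leads monotonically to $v^*$ in at most $m^*$ further steps.

Apply Lemma \ref{lem:cone} to $P^*$, and join $M=Kr^2+1$ copies of the resulting
course by Lemma \ref{lem:series}. This gives a normal course over $\R^{rd+2}$ with
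the stated number of inequalities. A rising walk can finish only by going from the
start to $v^*$ in each of the $M$ copies of $P^*$. The fences have $\Delta F=0$, so
they are the same directions in all copies. A $K$-bounded walk takes at most $Kr^2$
steps in these directions. It is therefore fence-free in some copy, where it makes
at least $BL$ steps. The short walks join to a monotone walk of length at most
$M(m^*+3)\le m'$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:lower}.}
Put
\[
B=k^{k^2},\qquad r=\lfloor k^3\log_2k\rfloor+1,\qquad K_i=(4r^2+1)^{k-i}k^k .
\]
Then $2^r>B^k$. Starting from a $(K_0,1)$-trap in $\R^3$, Lemma \ref{lem:step} gives a
$(K_i,B^i)$-trap for $i=1,\dots,k$. Its dimension satisfies
$d_i\le3(2r)^i\le k^{O(k)}$. Since also $K_i\le k^{O(k)}$, its number of inequalities
satisfies $m_i\le k^{O(k)}(m_{i-1}+B^2)$. Hence $m_k\le k^{O(k^2)}$, and the last trap
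is a $(k^k,k^{k^3})$-trap.

Intersect this trap with the simplex
\[
H(u)-1\le H\le H(v)-\eps\,\omega\bigl(F-F(v),\,x-x(v)\bigr).
\]
By (C2), its $d_k+1$ inequalities are slack on $V\setminus\{v\}$ for small $\eps>0$.
We obtain a polytope on which $v$ is the unique maximizer of $H$, and whose edge
directions at $V\setminus\{v\}$ are those of the trap. Every monotone walk from $u$ to
$v$ thus begins with a copy of a walk that finishes on the trap, which proves (ii).
The short walk of Lemma \ref{lem:step} survives, which proves (i).
\hfill$\square$

\section{A subexponential upper bound}\label{sec:upper}

We turn to Theorem \ref{thm:upper}. A shadow path avoids parallel edges because each
edge direction belongs to a single value of the parameter $t$. We keep this property,
but allow the walk to follow the shadow paths of different faces at different times.

Let $u\ne v$ be the starting vertex, so that $h\ge1$. Choose a linear function $H_0$
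that is uniquely maximized at $u$, and put $H_t=(1-t)H_0+tH$. Call $t\in[0,1)$ the
\emph{time} of an edge if $H_t$ is constant on it. For generic $H_0$, each edge has at
most one time, no edge has time $0$, and non-parallel edges never have the same time.
Call $t\in[0,1)$ \emph{free} if it is not the time of an edge. For free $t$, the
function $H_t$ has a unique maximizer $x_G(t)$ on each nonempty face $G$.

A monotone walk is \emph{ordered in $(s,t)$} if its edges have strictly increasing
times in this interval. Its edges are then pairwise non-parallel. For free $s<t$, the
shadow path of $G$ from $x_G(s)$ to $x_G(t)$ is such a walk. Indeed, its step at time
$\tau$ has $\Delta H_\tau=0$ and $\Delta(H-H_0)>0$, and hence $\Delta H>0$.

Define
\[
U_0=1,\qquad U_n=\frac{2(h+n)}{n^2}\,(U_0+\dots+U_{n-1}).
\]
This sequence is increasing, because
\[
\frac{U_{n+1}}{U_n}=\frac{h+n+1}{h+n}\cdot\frac{n^2+2n+2h}{(n+1)^2}>1 .
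\]

\begin{lemma}\label{lem:ordered}
Let $G$ be an $n$-dimensional face of $P$ and let $s<t$ be free. The length $\ell$ of a
shortest walk in $G$ from $x_G(s)$ to $x_G(t)$ that is ordered in $(s,t)$ satisfies
$2\ell+1\le U_n$.
\end{lemma}

\begin{proof}
We use induction on $n$, and may assume $\ell\ge1$. Let $y_i=x_G(s_i)$ be the
successive vertices of the shadow path, for free values $s=s_0<\dots<s_N=t$. Let
$\psi(i)$ be the length of a shortest walk in $G$ from $y_0$ to $y_i$ that is ordered
in $(s,s_i)$. Then $\psi(0)=0$, $\psi(N)=\ell$ and $\psi(i+1)\le\psi(i)+1$. So the
first indices $i_a$ with $\psi(i_a)=a$ satisfy $i_0<\dots<i_\ell$. For each $a$, choose
a set $J_a$ of $n$ facets of $G$ through $y_{i_a}$ with linearly independent normals.

Suppose that $a<b$ and $|J_a\cap J_b|\ge j\ge1$. Then $y_{i_a}$ and $y_{i_b}$ lie in a
face $G'$ of $G$ of dimension at most $n-j$, and they equal $x_{G'}(s_{i_a})$ and
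$x_{G'}(s_{i_b})$. A walk between them that is ordered in $(s_{i_a},s_{i_b})$ can be
appended to a walk realizing $\psi(i_a)$. By induction, $2(b-a)+1\le U_{n-j}$. Thus,
for each $a$, at most $U_{n-j}$ indices $b$ satisfy $|J_a\cap J_b|\ge j$, counting
those on both sides of $a$ and $a$ itself. Summing over $j$ and $a$ gives
\[
\sum_{a,b}|J_a\cap J_b|\le(\ell+1)(U_0+\dots+U_{n-1}).
\]
The face $G$ has at most $h+n$ facets. The left side is the sum, over these facets, of
the squared number of sets $J_a$ containing the facet. By the Cauchy--Schwarz
inequality it is at least $(\ell+1)^2n^2/(h+n)$. Hence $2(\ell+1)\le U_n$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:upper}.}
Let $G$ be the smallest face containing $u$ and $v$, and let $n$ be its dimension. The
two vertices share no facet of $G$, so $2n\le h+n$ and $n\le h$. We have $u=x_G(0)$, and
$v=x_G(t)$ for $t$ close to $1$. By Lemma \ref{lem:ordered}, they are joined by an
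ordered walk of length at most $U_h/2$. The recursion and Euler's product for $\sinh$
give
\begin{align*}
\frac{U_h}2=\frac2h\prod_{j=1}^{h-1}\Bigl(1+\frac{2(h+j)}{j^2}\Bigr)
&\le\frac2h\prod_{j=1}^{h-1}\Bigl(1+\frac2j\Bigr)
\prod_{j=1}^{\infty}\Bigl(1+\frac{2h}{j^2}\Bigr)\\
&=(h+1)\,\frac{\sinh(\pi\sqrt{2h})}{\pi\sqrt{2h}}
\le\sqrt h\,e^{\pi\sqrt{2h}} .
\end{align*}
Every vertex is the unique maximizer of some linear function, so the bound on
$\CD_{efmbr}$ follows.
\hfill$\square$

\end{document}
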